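# Finitely many critical points and linear convergence in nonlocal low-rank denoising of positive magnetic resonance images

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlocal low-rank regularization (NLRR) model of Lu et al removes Rician noise by combining a Bessel log-likelihood with log-det penalties on overlapping patch matrices. Its solver, alternating reweighted minimization (ARM), was shown to have first-order critical limit points. We prove that for every noisy image with positive pixel values, and all positive model parameters, the model has only finitely many critical points. We then fix such an image and take the weights proportional to the noise variance, as in the original method. For all but finitely many noise levels, every critical point is nondegenerate, and ARM with its original step sizes identifies the ranks of its limit and converges linearly from every initial point. The numbers of critical points and of exceptional noise levels are bounded in terms of the patch dimensions and the number of groups alone. The image is not perturbed, and no Kurdyka–Łojasiewicz exponent is assumed. For arbitrary images and noise levels, the iterates converge at a polynomial rate whose exponent depends only on the same sizes. Examples show that positivity is needed for finiteness and that exceptional noise levels occur.

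**Keywords:** Rician noise, nonlocal low-rank regularization, alternating reweighted minimization, linear convergence, functional transcendence

## 1. Introduction

Magnitude images in magnetic resonance (MR) imaging carry Rician noise, whose likelihood involves the modified Bessel function $I_0$. Lu et al [1] coupled this likelihood with a low-rank penalty on groups of similar patches and solved the resulting NLRR model by the ARM algorithm. Their main result [1, theorem 9] says that the iterates are bounded and that their limit points satisfy a first-order condition. It gives neither convergence of the whole sequence nor a rate.

Stronger results for reweighted nuclear norm methods rest on the Kurdyka–Łojasiewicz (KL) property. Sun et al [2] and Liu et al [3] obtained whole-sequence convergence in this way. Wang et al [4] proved rank identification and rates for a Schatten-$p$ problem. There the rate depends on a KL exponent, which must be at most $1/2$ to give linear convergence. Wen et al [5] obtained linear rates in matrix completion under a nondegeneracy assumption. For the NLRR model, the difficulty is to verify such hypotheses.

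A standard approach is to perturb the problem. Drusvyatskiy et al [6] showed that a generic linear perturbation of a semialgebraic function has finitely many critical points, all strictly complementary and strongly regular. This needs one free parameter for each unknown. Because patches overlap, the NLRR model has many more unknowns than pixels, so even perturbing the whole image does not supply enough parameters. Moreover, a statement about almost all images says nothing about a given one.

We use the transcendence of the Bessel function instead. Wang recently used Ax's theorem [9] to prove that homoscedastic Gaussian mixtures have finitely many modes; see Okuno [7] for an account and an extension, and Améndola and Rodriguez [8]. From this work comes the strategy of bounding the transcendence degree along an arc of critical points in two incompatible ways. Our lower bound is a case of the Ax–Schanuel theory of Blázquez-Sanz et al [10], which Binyamini et al [11] developed for Bessel functions. The new step is an upper bound that allows rank constraints and coincidences between entries, and that also detects degeneracy.

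Our results are as follows. The constants $N_0$ and $\alpha>0$ depend only on the number and size of the patch matrices, and ARM is run with the step-size condition of [1].

- For every positive image and all positive parameters, the model has at most $N_0$ critical points (theorem 5(a)).
- For every positive image, with weights proportional to the noise variance, all critical points are nondegenerate except at no more than $N_0$ noise levels. The same holds if the parameters are fixed and the intensity scale of the image varies (theorem 5(b), (c)).
- Outside these exceptional values, ARM identifies the ranks and converges linearly from every initial point (theorem 8).
- For every image and every noise level, ARM converges at the rate $O(k^{-\alpha})$ to a point at which the subdifferential contains zero (theorem 7).

Section 2 fixes the notation, and section 3 proves the transcendence estimate. Section 4 studies the critical points, and section 5 studies the algorithm. Section 6 gives two examples, and section 7 concludes.

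## 2. Background

### 2.1. The NLRR model and the ARM algorithm

Let $y\in[0,\infty)^N$ be the noisy image. We call it *positive* if all its entries are positive. The operators $R_j:\mathbb R^N\to\mathbb R^{m\times n}$, $1\le j\le J$, copy pixels into patch matrices, and each pixel is used at least once. Put
$$\mathbb E=(\mathbb R^{m\times n})^J,\quad R=(R_j)_j,\quad Y=Ry,\quad W=R^{\mathrm T}R,\quad P=RW^{-1}R^{\mathrm T}.$$
The index $a$ runs over the scalar entries of $\mathbb E$. For $\delta,\varepsilon,\mu_j,\lambda_j>0$, the model minimizes
$$\Phi(X,x)=\sum_{j=1}^J\Big[\tfrac12\|X_j-R_jx\|^2+\mu_jf_j(X_j)+\lambda_j\Psi(X_j)\Big],$$
where $\|\cdot\|$ is the Frobenius norm and
$$f_j(X_j)=\sum_{a\text{ in block }j}\Big[\frac{X_a^2}{2\delta^2}-\log I_0\Big(\frac{X_aY_a}{\delta^2}\Big)\Big],\qquad \Psi(X_j)=\sum_{i=1}^{\min(m,n)}\log(\sigma_i(X_j)+\varepsilon).$$
Write $\kappa_j=\mu_j/\delta^2$ and $\nu_j=\lambda_j/\delta^2$, and let $\kappa_a=\kappa_j$ for $a$ in block $j$. Eliminating $x=W^{-1}R^{\mathrm T}X$ leaves the coercive function
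$$F(X)=H(X)+\sum_j\lambda_j\Psi(X_j),\qquad H(X)=\tfrac12\|(I-P)X\|^2+\sum_j\mu_jf_j(X_j).$$

We assume throughout that $c_j>1+\kappa_j$, as in [1]. Given $(X^k,x^k)$, ARM takes any singular value decomposition (SVD)
$$X_j^k-c_j^{-1}\big(X_j^k-R_jx^k+\mu_j\nabla f_j(X_j^k)\big)=U\operatorname{Diag}(z)V^{\mathrm T}\tag{1}$$
with $z$ nonincreasing. It puts $w^k_{j,i}=1/(\sigma_i(X_j^k)+\varepsilon)$ and sets
$$X_j^{k+1}=U\operatorname{Diag}\big((z_i-\lambda_jw_{j,i}^k/c_j)_+\big)V^{\mathrm T},\qquad x^{k+1}=W^{-1}R^{\mathrm T}X^{k+1}.\tag{2}$$
For $k\ge1$, the parenthesis in (1) equals $\nabla_jH(X^k)$.

The ratio $r=I_1/I_0=(\log I_0)'$ is odd and analytic on $\mathbb R$. The numbers $r(t)$ and $r'(t)$ are the mean and variance of $\cos\theta$ under the density proportional to $e^{t\cos\theta}$ on $[0,\pi]$. Hence $|r|<1$ and $0<r'\le1$. Bessel's equation gives
$$r'(t)=1-r(t)/t-r(t)^2\quad(t\ne0),\qquad r'(0)=\tfrac12.\tag{3}$$
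In particular, $\nabla H$ is Lipschitz and $\nabla^2H\preceq I+\operatorname{Diag}(\kappa_a)$.

### 2.2. Critical points and nondegeneracy

For a matrix $X$ with rank-reduced SVD $U\operatorname{Diag}(\sigma)V^{\mathrm T}$, define
$$\Gamma_\varepsilon(X)=U\operatorname{Diag}\big((\sigma_i+\varepsilon)^{-1}\big)V^{\mathrm T}=UV^{\mathrm T}\big((X^{\mathrm T}X)^{1/2}+\varepsilon I\big)^{-1}.\tag{4}$$
By [12, theorem 7.1], the limiting subdifferential of $\Psi$ is
$$\partial\Psi(X)=\{\Gamma_\varepsilon(X)+Q:\ U^{\mathrm T}Q=0,\ QV=0,\ \|Q\|_2\le1/\varepsilon\}.\tag{5}$$
We call $X\in\mathbb E$ *critical* if $0\in\partial F(X)$. Equivalently, $0\in\partial\Phi(X,W^{-1}R^{\mathrm T}X)$. The first-order condition of [1] retains only the $U^{\mathrm T}(\cdot)V$ block of this inclusion.

Prescribing the rank of each block defines a manifold $\mathcal M\subset\mathbb E$. Its normal space $\mathcal N_X$ consists of the tuples $Q$ with $U_j^{\mathrm T}Q_j=0$ and $Q_jV_j=0$. Its tangent space $T_X$ contains $X$, and $\mathcal N_{sX}=\mathcal N_X$ for $s>0$. On matrices of fixed rank, $UV^{\mathrm T}$ and $(X^{\mathrm T}X)^{1/2}$ are semialgebraic. They and $\Psi$ are analytic there, by Cauchy's formula applied to the nonzero eigenvalues of $X^{\mathrm T}X$. The gradient of the restricted function $\Psi$ is $\Gamma_\varepsilon$.

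**Definition 1.** Let $X\in\mathcal M$ be critical, and write $-\nabla_jH(X)=\lambda_j(\Gamma_\varepsilon(X_j)+Q_j)$. We call $X$ *nondegenerate* if $\|Q_j\|_2<1/\varepsilon$ for every $j$ and the Hessian of $F|_{\mathcal M}$ at $X$ is nonsingular. The second condition is vacuous when $X=0$.

### 2.3. Tame geometry

We use the following standard facts.

**(T1)** A semialgebraic set of dimension $d$ contains an analytic manifold of dimension $d$. The coordinates of an analytic arc in such a set generate a field of transcendence degree at most $d$ over $\mathbb C$ [13].

**(T2)** An infinite globally subanalytic set contains a nonconstant analytic arc. A globally subanalytic set projecting onto an interval has an analytic section over a subinterval. A positive globally subanalytic function of $u$ is asymptotic to $cu^\vartheta$ as $u\downarrow0$, with $c>0$ and $\vartheta\in\mathbb Q$ [14].

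**(T3)** By (3), the functions $e^s$, $r(e^s)$, $\log I_0(e^s)$ form a Pfaffian chain on $\mathbb R$. By Wilkie's theorem [15], they generate an o-minimal structure, whose sets we call *definable*. Thus a definable subset of $\mathbb R$ is a finite union of points and intervals, and the finite members of a definable family have bounded cardinality [14].

The function $F$, its subdifferential and its set of degenerate critical points are definable jointly in the image and the parameters. Since $N\le Jmn$, there are only finitely many operators $R$ for given $(J,m,n)$.

## 3. Algebraic independence of Bessel ratios

We claim no novelty for the following estimate; see [10, theorem A] and [11]. We prove it in the exact form needed, using the connection-form method of [10].

**Proposition 2.** *Let $K\ge1$, and let $t_1,\dots,t_K$ be nonconstant holomorphic functions on a disc, with $t_i\not\equiv\pm t_j$ for $i\ne j$. Then*
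$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(t_1,r(t_1),\dots,t_K,r(t_K)\big)\ge K+1.$$

**Proof.** Let $\mathsf K_0,\mathsf K_1$ be the modified Bessel functions of the second kind, and put
$$\mathsf G(t)=\begin{pmatrix}I_0(t)&-\mathsf K_0(t)\\ tI_1(t)&t\mathsf K_1(t)\end{pmatrix},\quad \mathsf B(t)=\begin{pmatrix}0&1/t\\t&0\end{pmatrix},\quad \mathsf N=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
Then $\mathsf G'=\mathsf B\mathsf G$ and $\det\mathsf G=1$. Also $\mathsf G(t)=\mathsf E(t)(I+\mathsf N\log t)$ with $\mathsf E$ entire. By Siegel's theorem [16, chapter II] (see also [17]), the functions $t,\mathsf G_{11},\mathsf G_{12},\mathsf G_{21}$ are algebraically independent over $\mathbb C$.

Shrink the disc so that the matrices $g_i=\mathsf G(t_i)$ are holomorphic. Let $\mathbb K$ be its field of meromorphic functions, with the usual derivative $\partial$, and let $\mathbb F\subset\mathbb K$ be generated by all $t_i$ and the entries of all $g_i$. Each $g_i$ is rational in $t_i$, $r(t_i)$ and its own first row. It therefore suffices to prove $\operatorname{trdeg}\mathbb F\ge3K+1$.

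*Step 1: a Lie algebra.* For a $\mathbb C$-derivation $D$ of $\mathbb K$, set
$$\omega_i(D)=g_i^{-1}\big(Dg_i-(Dt_i)\mathsf B(t_i)g_i\big)\in\mathfrak{sl}_2(\mathbb K),\qquad\omega=(\omega_i)_i.$$
Direct differentiation gives
$$D\omega(D')-D'\omega(D)-\omega([D,D'])+[\omega(D),\omega(D')]=0.\tag{6}$$
The values of $\omega$ form a $\mathbb K$-vector space $\mathcal W$. Now $\omega(D)$ depends only on $D|_{\mathbb F}$, while $\omega(\partial)=0$ and $\partial|_{\mathbb F}\ne0$. Hence $\dim\mathcal W\le\operatorname{trdeg}\mathbb F-1$. Suppose, for a contradiction, that $\dim\mathcal W<3K$.

Taking $D=\partial$ in (6) shows that $\partial\mathcal W\subset\mathcal W$. The derivative of a vector in the reduced echelon basis of $\mathcal W$ vanishes at every pivot, and so is zero. Thus $\mathcal W=\mathbb K\otimes\mathfrak h$ for a subspace $\mathfrak h\subset\mathfrak{sl}_2(\mathbb C)^K$. In particular, $\mathcal W$ is stable under all derivations, and (6) shows that $\mathfrak h$ is a Lie subalgebra.

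By Siegel's theorem, we can prescribe $Dt_i=0$ and choose the derivatives of three entries of $g_i$ freely. So $\mathfrak h$ maps onto each factor. Its radical then maps to zero in each factor, so $\mathfrak h$ is semisimple, and each projection is nonzero on exactly one simple ideal. Since $\dim\mathfrak h<3K$, two of these ideals coincide. All automorphisms of $\mathfrak{sl}_2(\mathbb C)$ are inner. After relabeling, we obtain $\omega_1=C^{-1}\omega_2C$ with $C\in SL_2(\mathbb C)$.

*Step 2: an algebraic curve.* The matrix $h=g_1C^{-1}g_2^{-1}$ satisfies
$$Dh=(Dt_1)\mathsf B(t_1)h-(Dt_2)h\mathsf B(t_2)$$
for every $D$. Its entries are therefore algebraic over $\mathbb C(t_1,t_2)$. If $t_1,t_2$ were algebraically independent, then $\partial h/\partial t_1=\mathsf B(t_1)h$. Fixing a generic value of $t_2$ would give an algebraic fundamental matrix of the Bessel system, contrary to Siegel's theorem.

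Hence $t_1,t_2,h$ may be regarded as meromorphic functions on a compact Riemann surface. On an open subset of that surface,
$$\mathsf E(t_1)^{-1}h\,\mathsf E(t_2)=(I+\mathsf N\log t_1)\,C^{-1}(I-\mathsf N\log t_2).\tag{7}$$

*Step 3: monodromy and growth.* The left side of (7) is single-valued off a finite set. Write $C^{-1}=(c_{ik})$. The $(1,1)$ entry on the right is $c_{11}+c_{21}\log t_1$. Since $t_1$ has a zero, $c_{21}=0$, and so $c_{11}c_{22}=1$. The $(1,2)$ entry then gives
$$c_{22}\operatorname{ord}_zt_1=c_{11}\operatorname{ord}_zt_2\quad\text{at every point }z.\tag{8}$$
The first column of (7) gives
$$c_{11}\big(I_0(t_1),t_1I_1(t_1)\big)^{\mathrm T}=h\,\big(I_0(t_2),t_2I_1(t_2)\big)^{\mathrm T}.$$

Approach a pole of $t_1$ along a path on which $t_1\to+\infty$. There $\log I_0(t_1)\sim t_1$, while $h$ and $t_2$ are bounded by powers of $t_1$. Since $|I_0(t)|,|I_1(t)|\le e^{|\operatorname{Re}t|}$, we obtain $\liminf|\operatorname{Re}(t_2/t_1)|\ge1$. Thus $t_2$ has a pole of at least the same order. By symmetry the orders are equal.

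Now (8) shows that $t_1$ and $t_2$ have the same divisor, so $t_2=qt_1$ for a constant $q$. The growth estimate and its symmetric version give $|\operatorname{Re}q|\ge1$ and $|\operatorname{Re}q^{-1}|\ge1$. Hence $q=\pm1$, a contradiction. □

## 4. Critical points of the NLRR model

In this section $y$ is positive.

### 4.1. A normalized family

For $\tau>0$, consider
$$F_\tau(\xi)=\frac{\langle\xi,A\xi\rangle}{2\tau^p}+\sum_{j,i}\nu_j\log(\sigma_i(\xi_j)+\tau\varepsilon_0)-\sum_a\kappa_a\log I_0(Y_a\xi_a).$$
Let $A_0=I-P+\operatorname{Diag}(\kappa_a)\succ0$. Up to an additive constant, $F_\tau(\xi)=\delta^{-2}F(X)$ in each of the following cases.

- The noise level varies with $y,\kappa_j,\nu_j,\varepsilon$ fixed. Take $\tau=\delta^{-2}$, $X=\delta^2\xi$, $p=1$, $A=A_0$ and $\varepsilon_0=\varepsilon$.
- The image is $\tau y$ and all parameters are fixed. Take $X=\delta^2\xi/\tau$, $p=2$, $A=\delta^2A_0$ and $\varepsilon_0=\varepsilon/\delta^2$.

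These substitutions preserve criticality and nondegeneracy. Fix a rank manifold $\mathcal M$, and define
$$g_\tau(\xi)=\tau^{-p}A\xi+\big(\nu_j\Gamma_{\tau\varepsilon_0}(\xi_j)\big)_j,\qquad b_a(\xi)=\kappa_aY_ar(Y_a\xi_a).$$
Let $Dg_\tau(\xi)$ denote the derivative along $\mathcal M$. By (4), for fixed $\xi$,
$$g_\tau(\xi)\text{ and }Dg_\tau(\xi)\text{ are rational in }\tau\text{ and tend to }0\text{ as }\tau\to\infty.\tag{9}$$

A point $\xi\in\mathcal M$ is critical exactly when $Q=b(\xi)-g_\tau(\xi)$ lies in $\mathcal N_\xi$ and $\|Q_j\|_2\le\nu_j/(\tau\varepsilon_0)$ for all $j$. In that case
$$\tau^{-p}\langle\xi,A\xi\rangle\le\langle g_\tau(\xi),\xi\rangle=\langle b(\xi),\xi\rangle\le\sum_a\kappa_aY_a|\xi_a|.$$
So the critical points are bounded, locally uniformly in $\tau$.

Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$. Differentiating twice along a curve in $\mathcal M$ and using (3), we find that the Hessian of $F_\tau|_{\mathcal M}$ at a critical point is
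$$q_{\xi,b,\tau}(v)=\langle Dg_\tau(\xi)v,v\rangle-\langle b-g_\tau(\xi),\mathrm{II}_\xi(v,v)\rangle-\sum_ad_av_a^2,\qquad v\in T_\xi,\tag{10}$$
with $b=b(\xi)$ and
$$d_a=\begin{cases}\kappa_aY_a^2-b_a/\xi_a-b_a^2/\kappa_a,&\xi_a\ne0,\\ \kappa_aY_a^2/2,&\xi_a=0.\end{cases}$$

We now treat $b$ as an independent variable, which removes the Bessel function from these formulas. Define
$$\Lambda=\{(\xi,b,\tau):\ \xi\in\mathcal M,\ \tau>0,\ Q=b-g_\tau(\xi)\in\mathcal N_\xi\}.$$
Let $\mathcal D_0\subset\Lambda$ be the set where the form (10) is singular. For $1\le j\le J$, let $\mathcal D_j\subset\Lambda$ be the set where
$$\det\big(Q_j^{\mathrm T}Q_j-(\nu_j/(\tau\varepsilon_0))^2I\big)=0.$$
All these sets are semialgebraic. For fixed $(\xi,\tau)$, each $\mathcal D_j$ is cut out of $\Lambda$ by one polynomial in $b$. If $\xi$ is a degenerate critical point of $F_\tau$, then $(\xi,b(\xi),\tau)$ lies in some $\mathcal D_j$, $0\le j\le J$.

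### 4.2. Dimension estimates

Along an arc, some arguments $Y_a\xi_a$ may be constant, and others may agree up to sign. We record this by a *pattern*. It consists of disjoint nonempty index sets $\mathcal I_1,\dots,\mathcal I_K$ with $K\ge0$, signs $\chi_a$, and a vector $\gamma\in\mathbb E$ that vanishes on every $\mathcal I_k$. With $\mathbf e_a$ the coordinate vectors, put
$$\mathcal L=\operatorname{span}_k\Big\{\sum_{a\in\mathcal I_k}\chi_aY_a^{-1}\mathbf e_a\Big\},\qquad \mathcal L'=\operatorname{span}_k\Big\{\sum_{a\in\mathcal I_k}\chi_a\kappa_aY_a\mathbf e_a\Big\},\qquad\beta=b(\gamma),$$
and
$$\mathcal A=\Lambda\cap\big((\gamma+\mathcal L)\times(\beta+\mathcal L')\times\mathbb R\big).$$
The inner product pairs the $K$-dimensional spaces $\mathcal L$ and $\mathcal L'$ nondegenerately. Also $\gamma\perp\mathcal L'$, and $\langle\beta,\gamma\rangle>0$ unless $\gamma=0$.

**Lemma 3.** *For every pattern, the following statements hold:*

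(a) *each slice of $\mathcal A$ with fixed $\tau$ has dimension at most $K$;*

(b) *$\dim(\mathcal A\cap\mathcal D_j)\le K$ for $0\le j\le J$.*

**Proof.** (a) Put $\mathcal S_\xi=T_\xi\cap\mathcal L$ and $\mathcal V_\xi=\mathcal N_\xi\cap\mathcal L'$. Then
$$\mathcal S_\xi\subset\mathcal L\cap\mathcal V_\xi^\perp,\qquad\dim(\mathcal L\cap\mathcal V_\xi^\perp)=K-\dim\mathcal V_\xi.$$
Let $E\subset\mathcal A$ be a manifold, and let $(\dot\xi,\dot b,\dot\tau)$ be tangent to it. Then $\dot\xi\in\mathcal S_\xi$. Suppose that $\dot\xi=0$ and $\dot\tau=0$. Differentiating the equation that says the tangential part of $b-g_\tau(\xi)$ vanishes gives $\dot b\in\mathcal V_\xi$. Therefore
$$\dim E\le(\dim\mathcal S_\xi+1)+\dim\mathcal V_\xi\le K+1.\tag{11}$$
If $\tau$ is constant on $E$, the summand $1$ is absent. This proves (a).

(b) Suppose that $\mathcal A\cap\mathcal D_j$ contains a manifold $E$ of dimension $K+1$. Then equality holds throughout (11) at every point. Thus
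$$\mathcal S_\xi=\mathcal L\cap\mathcal V_\xi^\perp,\tag{12}$$
and the differential of the projection to $(\xi,\tau)$ has image $\mathcal S_\xi\times\mathbb R$ and kernel of dimension $\dim\mathcal V_\xi$.

Shrink $E$ around a point $(\xi_0,b_0,\tau_0)$ at which $\dim\mathcal S_\xi$ is maximal. By the constant rank theorem, the projection to $\xi$ maps $E$ onto a manifold $S$ with tangent spaces $\mathcal S_\xi$. The map $E\to S\times\mathbb R$ is a submersion, so its image $\mathcal U$ is open.

For $(\xi,\tau)\in\mathcal U$, the fiber has dimension $\dim\mathcal V_\xi$. It is therefore open in the affine space
$$(\beta+\mathcal L')\cap(g_\tau(\xi)+\mathcal N_\xi).\tag{13}$$
Hence the polynomial in $b$ that defines $\mathcal D_j$ vanishes on all of (13).

*First, $\gamma=0$.* Since $\xi\in T_\xi$ and $\gamma\perp\mathcal L'$, the vector $\xi-\gamma\in\mathcal L$ is orthogonal to $\mathcal V_\xi$. By (12), $\xi-\gamma\in\mathcal S_\xi$, and so $\gamma\in T_\xi$. On $E$ we thus have
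$$\langle\beta,\gamma\rangle=\langle b,\gamma\rangle=\langle g_\tau(\xi),\gamma\rangle.$$
Take $\xi=\xi_0$. The identity holds for an interval of $\tau$, so (9) forces $\langle\beta,\gamma\rangle=0$. Hence $\gamma=\beta=0$.

It follows that the radial vector field $\xi$ is tangent to $S$. Therefore $(s\xi_0,\tau)\in\mathcal U$ for all $(s,\tau)$ near $(1,\tau_0)$. Put $\mathcal N=\mathcal N_{\xi_0}=\mathcal N_{s\xi_0}$. Choose a linear map $\mathsf L:\mathbb E\to\mathcal L'$ such that $\mathsf Lz-z\in\mathcal N$ for all $z\in\mathcal L'+\mathcal N$. Since (13) is nonempty, it contains $\mathsf Lg_\tau(s\xi_0)$. We conclude that
$$\big(s\xi_0,\ \mathsf Lg_\tau(s\xi_0),\ \tau\big)\in\mathcal D_j\quad\text{for all }(s,\tau)\text{ near }(1,\tau_0).\tag{14}$$

*Next, suppose $j=0$.* Take $s=1$ in (14), and fix a basis of $T_{\xi_0}$. By (9), the determinant of (10) is a rational function of $\tau$. It vanishes on an interval, and hence identically. As $\tau\to\infty$, however, $g_\tau$, $Dg_\tau$ and $b=\mathsf Lg_\tau$ all tend to zero. So (10) tends to $-\sum_ad_a^\infty v_a^2$ with $d_a^\infty\ge\kappa_aY_a^2/2>0$. This limit is nonsingular, a contradiction.

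*Finally, suppose $j\ge1$.* Take $\tau=\tau_0$ in (14), and put $Q(s)=(\mathsf L-I)g_{\tau_0}(s\xi_0)$. By (4), $Q(s)$ is rational in $s$, and $Q(s)=sQ^\infty+O(1/s)$ as $s\to\infty$ for some $Q^\infty$. The determinant defining $\mathcal D_j$ vanishes near $s=1$, and hence for all $s>0$. Thus the fixed positive number $\nu_j/(\tau_0\varepsilon_0)$ is a singular value of every $Q_j(s)$. But Weyl's inequality gives
$$\sigma_i(Q_j(s))=s\,\sigma_i(Q_j^\infty)+O(1/s).$$
Every singular value therefore tends to $0$ or to $\infty$, a contradiction. □

**Lemma 4.** *Let $s\mapsto(\xi(s),\tau(s))$ be a nonconstant analytic arc such that $\xi(s)\in\mathcal M$ is critical for $F_{\tau(s)}$. There is a pattern for which the lifted arc $(\xi,b(\xi),\tau)$ lies in $\mathcal A$, but in no semialgebraic set of dimension at most $K$.*

**Proof.** Consider the functions $Y_a\xi_a(s)$. Set $\gamma_a=\xi_a$ if this function is constant, and $\gamma_a=0$ otherwise. Divide the nonconstant functions into classes $\mathcal I_1,\dots,\mathcal I_K$ under equality up to sign, and write $Y_a\xi_a=\chi_at_k$ for $a\in\mathcal I_k$. Since $r$ is odd, $b_a=\chi_a\kappa_aY_ar(t_k)$ for these indices. So the lifted arc lies in $\mathcal A$.

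Its coordinates generate a field of transcendence degree at least $K+1$. For $K\ge1$, this is proposition 2. For $K=0$, it holds because $\tau$ is then nonconstant. Now apply (T1). □

### 4.3. Finiteness and nondegeneracy

**Theorem 5.** *There is an integer $N_0=N_0(J,m,n)$ such that the following statements hold for every $R$ and every positive image $y$:*

(a) *for all $\delta,\varepsilon,\mu_j,\lambda_j>0$, the model has at most $N_0$ critical points;*

(b) *for fixed $\kappa_j,\nu_j,\varepsilon>0$, the model with $\mu_j=\kappa_j\delta^2$ and $\lambda_j=\nu_j\delta^2$ has a degenerate critical point for at most $N_0$ values of $\delta>0$;*

(c) *for fixed $\delta,\varepsilon,\mu_j,\lambda_j>0$, the model with image $\tau y$ has a degenerate critical point for at most $N_0$ values of $\tau>0$.*

**Proof.** Fix $\tau$. The critical set of $F_\tau$ is bounded. Its definition involves $r$ only on a compact interval, so it is globally subanalytic. If it were infinite, (T2) would give a nonconstant analytic arc of critical points in one rank manifold. The lifted arc would lie in a slice of $\mathcal A$, contradicting lemmas 3(a) and 4.

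Next, the set of $\tau$ for which $F_\tau$ has a degenerate critical point is definable. If it were infinite, it would contain a nontrivial compact interval. Over that interval, the degenerate critical points form a bounded globally subanalytic set. There are finitely many choices of $\mathcal M$ and $j$. So (T2) gives an analytic arc $\tau\mapsto\xi(\tau)$ of critical points in one $\mathcal M$, whose lift lies in one $\mathcal D_j$. This contradicts lemmas 3(b) and 4.

The sets in (a), (b) and (c) are therefore finite. They belong to definable families indexed by the image and the parameters, and there are finitely many operators $R$. By (T3), their cardinalities have a common bound. □

Part (b) matches the parameter rule of [1, section 6]. For a given initial image, and within each noise range of [1, table 1], that rule fixes $R,\kappa_j,\nu_j$ and $\varepsilon$ independently of $\delta$. The quantities fixed in (b) may depend on $y$ in any way.

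## 5. Convergence analysis

Put $\Delta_k=\|X^{k+1}-X^k\|$. The first lemma contains the usual two estimates for reweighted methods; compare [1, theorem 8] and [2].

**Lemma 6.** *There are $c_0,C>0$, independent of the initial point, such that for all $k\ge1$:*

(a) *$F(X^k)-F(X^{k+1})\ge c_0\Delta_k^2$;*

(b) *some $v^{k+1}\in\partial F(X^{k+1})$ satisfies $\|v^{k+1}\|\le C\Delta_k$.*

**Proof.** (a) The weights are nondecreasing in $i$. By the weighted thresholding formula [1, theorem 7], $X_j^{k+1}$ minimizes
$$\langle\nabla_jH(X^k),X_j-X_j^k\rangle+\frac{c_j}2\|X_j-X_j^k\|^2+\lambda_j\sum_iw_{j,i}^k\sigma_i(X_j).$$
Compare its values at $X_j^{k+1}$ and $X_j^k$. The bound $\nabla^2H\preceq I+\operatorname{Diag}(\kappa_a)$ and the concavity of the logarithm give (a), with $c_0=\min_j(c_j-1-\kappa_j)/2$.

(b) The diagonal entries in (2) are nonincreasing, so they are the ordered singular values of $X_j^{k+1}$. Subtracting (2) from (1) gives
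$$c_j(X_j^k-X_j^{k+1})-\nabla_jH(X^k)=\lambda_jU\operatorname{Diag}(\zeta_iw_{j,i}^k)V^{\mathrm T},$$
where $0\le\zeta_i\le1$, and $\zeta_i=1$ whenever $\sigma_i(X_j^{k+1})>0$. By (5),
$$G_j^{k+1}=U\operatorname{Diag}(\zeta_iw_{j,i}^{k+1})V^{\mathrm T}\in\partial\Psi(X_j^{k+1}).$$
Take $v_j^{k+1}=\nabla_jH(X^{k+1})+\lambda_jG_j^{k+1}$. The gradient $\nabla H$ is Lipschitz, and Mirsky's inequality gives $\|w_j^{k+1}-w_j^k\|\le\varepsilon^{-2}\Delta_k$. This proves (b). □

It was suggested in [1] that the KL property might fail at zero. It does not, since $\log I_0$ is analytic on $\mathbb R$. The convergence in the next theorem thus follows the standard argument of [18]. The additional point is that one exponent works for all data.

**Theorem 7.** *There is $\alpha=\alpha(J,m,n)>0$ such that, for every image, all positive parameters and every initial point, ARM converges to a pair $(X^*,x^*)$ with $0\in\partial\Phi(X^*,x^*)$, and*
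$$\|X^k-X^*\|+\|x^k-x^*\|=O(k^{-\alpha}).$$

**Proof.** For $F^*\in\mathbb R$ and small $u>0$, define
$$\varphi(u)=\inf\big(\{1\}\cup\{\|v\|:\ v\in\partial F(X),\ F(X)=F^*+u\}\big).$$
Since $F$ is coercive, $\varphi$ is globally subanalytic near zero.

By [19, theorem 3.1], a continuous subanalytic function satisfies
$$|F(X)-F(\bar X)|^{\vartheta_0}\le C\operatorname{dist}(0,\partial F(X))$$
near each critical point $\bar X$, for some $\vartheta_0<1$. Near a noncritical point, the distance is bounded below. Covering the compact level set $\{F=F^*\}$ gives $\varphi(u)\ge cu^{\vartheta_1}$ for small $u$, with $\vartheta_1<1$. By (T2),
$$\vartheta=\lim_{u\downarrow0}\frac{\log\varphi(u)}{\log u}\in\mathbb Q\cap[0,1).$$
This limit is a definable function of $F^*$, the image and the parameters. Its range is a definable subset of $\mathbb Q$, and so is finite. Hence there is $\eta\in(0,1)$, depending only on $(J,m,n)$, such that $2\vartheta\le1+\eta$ in all cases.

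Now take $F^*=\lim F(X^k)$ and $u_k=F(X^k)-F^*$. If $u_k=0$ for some $k\ge1$, lemma 6 shows that the sequence is constant from then on and critical. Otherwise, lemma 6 gives
$$u_k-u_{k+1}\ge c\,u_{k+1}^{1+\eta}$$
for large $k$. If $u_{k+1}\ge u_k/2$, the mean value theorem yields
$$u_{k+1}^{-\eta}-u_k^{-\eta}\ge c\eta2^{-1-\eta}.$$
If $u_{k+1}<u_k/2$, this difference is at least $(2^\eta-1)u_1^{-\eta}$. Therefore $u_k=O(k^{-1/\eta})$. By the Cauchy–Schwarz inequality,
$$\sum_{i=k}^{2k-1}\Delta_i\le(ku_k/c_0)^{1/2}=O(k^{-\alpha}),\qquad\alpha=\tfrac12(\eta^{-1}-1).$$
Summing over dyadic blocks proves convergence of $X^k$ at the stated rate, and (2) gives the same for $x^k$. The limit is critical by lemma 6(b), because $\partial F$ has a closed graph. □

We can now prove linear convergence. The rank argument is the identification mechanism of [20].

**Theorem 8.** *Let $y$ be positive, and fix $\kappa_j,\nu_j,\varepsilon>0$ and $c_j>1+\kappa_j$. Set $\mu_j=\kappa_j\delta^2$ and $\lambda_j=\nu_j\delta^2$. For all but at most $N_0(J,m,n)$ values of $\delta>0$, there is $\rho\in(0,1)$ such that, from every initial point:*

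(a) *ARM converges to $(X^*,x^*)$, where $X^*$ is a nondegenerate critical point;*

(b) *$\operatorname{rank}X_j^k=\operatorname{rank}X_j^*$ for all $j$ and all sufficiently large $k$;*

(c) *$\|X^k-X^*\|+\|x^k-x^*\|=O(\rho^k)$.*

*With all parameters fixed, the same conclusions hold for the image $\tau y$, for all but at most $N_0$ values of $\tau>0$.*

**Proof.** (a) This follows from theorems 5 and 7.

(b) Since $v^k\to0$, the matrices $G_j^k$ from lemma 6 converge to $\Gamma_\varepsilon(X_j^*)+Q_j$. The two summands have orthogonal row spaces and orthogonal column spaces. By nondegeneracy, their sum has spectral norm less than $1/\varepsilon$.

Put $i=\operatorname{rank}X_j^*+1$. If $\operatorname{rank}X_j^k\ge i$ along a subsequence, then on that subsequence
$$\|G_j^k\|_2\ge\frac1{\sigma_i(X_j^k)+\varepsilon}\longrightarrow\frac1\varepsilon,$$
which is impossible. Lower semicontinuity of the rank gives the reverse inequality.

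(c) By (b), the iterates eventually lie in the rank manifold $\mathcal M$ of $X^*$. If $X^*=0$, they are eventually zero. Otherwise, the nonsingular Hessian gives, for $X\in\mathcal M$ near $X^*$,
$$\|X-X^*\|\le C_1\|\operatorname{grad}F|_{\mathcal M}(X)\|,\qquad|F(X)-F(X^*)|\le C_1\|X-X^*\|^2.$$
By (5), the gradient at $X^{k+1}$ is the tangential part of $v^{k+1}$. Put $u_k=F(X^k)-F(X^*)\ge0$. For large $k$, lemma 6 yields
$$\|X^{k+1}-X^*\|\le C_2\Delta_k\le C_2(u_k/c_0)^{1/2},\qquad u_{k+1}\le C_3(u_k-u_{k+1}).$$
Thus (c) holds with $\rho=(C_3/(1+C_3))^{1/2}$. The constant $C_3$ depends on the initial point only through $X^*$. There are finitely many critical points, so a single $\rho$ suffices. □

## 6. Examples

**Example 9 (Exceptional noise levels occur).** Let $J=m=n=N=1$, and fix $y,\kappa,\nu,\varepsilon>0$ and $c>1+\kappa$. On $[0,y]$, with a one-sided derivative at zero,
$$F'(X)=\kappa X-\kappa y\,r(Xy/\delta^2)+\frac{\nu\delta^2}{X+\varepsilon}.$$
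Its minimum is negative for small $\delta$, as one sees at $X=y/2$, and positive for large $\delta$. Choose $\delta$ so that the minimum is zero. Since $F'$ is positive at both endpoints, its largest zero $X^*$ is interior, and $F''(X^*)=0$.

We have $F''<\kappa<c$, so the map $X\mapsto X-F'(X)/c$ is strictly increasing. It agrees with the ARM step on $[X^*,y]$. Starting from $X^0=x^0=y$, the errors $e_k=X^k-X^*$ are therefore positive and decrease to zero. They satisfy $e_{k+1}\ge e_k-Ce_k^2$, so $1/e_{k+1}\le1/e_k+2C$ for large $k$. Hence $e_k\ge c'/k$ for some $c'>0$, and convergence is not linear.

**Example 10 (Positivity is needed for finiteness).** Let $J=1$, $m=n=4$ and $N=16$, and let $R$ reshape the image into a matrix. Take
$$Y=4I,\qquad\delta=\mu=\varepsilon=1,\qquad\beta=4r(2)\approx2.79,\qquad\lambda=2(\beta-1).$$
For every orthogonal $2\times2$ matrix $O$, the matrix
$$\Pi=\frac12\begin{pmatrix}I&O\\O^{\mathrm T}&I\end{pmatrix}$$
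is an orthogonal projection with diagonal entries $1/2$. Thus
$$-\nabla H(\Pi)=\beta I-\Pi=\lambda\Big(\tfrac12\Pi+\frac\beta\lambda(I-\Pi)\Big).$$
Since $\Gamma_1(\Pi)=\Pi/2$ and $\beta/\lambda<1$, formula (5) shows that every such $\Pi$ is critical. The model has a continuum of critical points.

## 7. Conclusion

For every positive image, the NLRR model has finitely many critical points. With weights proportional to the noise variance, the unmodified ARM algorithm converges linearly from every initial point, apart from a bounded number of noise levels. For all other data it still converges at a polynomial rate with a uniform exponent.

These results concern a run of ARM with fixed patch groups. They do not address the outer loop of [1], which regroups the patches, and they do not assert that the limit is a local minimizer. Our proofs also give no explicit values for $N_0$ and $\alpha$.
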